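\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dtv}[1]{\left\| #1 \right\|_{\rm tv}}
\newcommand{\mX}{\mathcal X}
\newcommand{\mC}{\mathcal C}
\newcommand{\mP}{\mathcal P}
\newcommand{\mbE}{\mathbb E}
\newcommand{\mbP}{\mathbb P}
\newcommand{\sS}{{\sf S}}
\newcommand{\sd}{{\sf d}}
\DeclareMathOperator{\osc}{osc}

\title{On the uniform convergence of constrained particle filters:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constrained particle filter (PF) conditions each transition of the hidden state on landing in a prescribed compact set. Erdogan, Lord and Miguez have bounded its $L^p$ distance to the unconstrained optimal filter, uniformly over time. We give a short proof of their theorem whose only external input is McDiarmid's inequality. The key observation is that a ratio of two integrals which is $L$-Lipschitz in total variation has Monte Carlo error of order $L/\sqrt N$, however much its denominator varies. One telescoping sum then replaces the three separate approximation results used in the original argument. The proof also gives explicit constants, a better dependence on the mixing parameter, and a sampling error bound that is uniform over the constraints.
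\end{abstract}

%
\section{Introduction}

\subsection{Motivation and background}

Particle filters (PFs) \cite{Gordon93} approximate the conditional law of a hidden Markov state by the empirical measure of $N$ samples. Each step of the algorithm adds a new error, so bounds that hold uniformly over time rely on the optimal filter forgetting its past. This principle goes back to Del Moral and Guionnet \cite{DG01}; see also \cite{DelMoral04,LO04,Kunsch05}. Forgetting is easiest to verify on compact sets, which motivates truncated models \cite{Heine08,Crisan20}.

Erdogan, Lord and Miguez \cite{ELM26} truncate the transition kernels of a discretely observed diffusion. Their main result, Theorem 3 in \cite{ELM26}, bounds the error of the resulting PF with respect to the filter of the original model. Its proof, the only one we know of, combines three separate results:
\begin{itemize}
\item a uniform bound on the truncation error, taken from \cite[Theorem 3.8]{ELM25};
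\item a uniform convergence theorem for PFs with mixing kernels, taken from \cite[Theorem 7.4.4]{DelMoral04};
\item a uniform convergence result for the unconstrained PF, \cite[Lemma 2]{ELM26}, in which the first, intermediate and last steps each receive their own estimate.
\end{itemize}

The main obstacle is that stability is assumed in total variation, and an empirical measure is never close to a continuous law in that norm. Recent work on non-compact models meets the same obstacle under other hypotheses. Del Moral and Gerber \cite{DG26} measure local errors in the Kolmogorov norm and obtain bounds with logarithmic factors. Del Moral, Gerber and Jasra \cite{DGJ26} obtain the rate $N^{-1/2}$ for time-homogeneous models, using Lyapunov conditions to control the random normalising constants.

\subsection{Contributions}

We prove every assertion of \cite[Theorem 3]{ELM26} without invoking any of the three results above. The idea is to apply stability to two \emph{empirical} measures that differ in one particle, since these are within $2/N$ of each other in total variation. This controls the fluctuations of a propagated estimate. Because the estimate is a ratio of integrals, a one-line identity shows that it controls the bias too (Lemma \ref{lmRatio}). The stability assumption can therefore be inserted in a telescoping sum as it stands (Lemma \ref{lmPF}). The theorem follows by using that bound twice, once with the original model as the reference and once with the constrained model.

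The ingredients are classical. The identity is the size-biasing formula behind the unbiased ratio estimators of Lahiri \cite{Lahiri51} and Midzuno \cite{Midzuno52} (see also \cite{HR54}); in Monte Carlo methods it underlies \cite{ADH10,Cardoso22}. The telescoping sum is that of \cite{DG01} and \cite[Chapter 7]{DelMoral04}. The stability of the constrained model (Lemma \ref{lmMix}, a variant of \cite[Theorem 3.2]{ELM25}) is proved by the usual Doeblin argument \cite{DG01,Kunsch05}. Our contribution is to combine the identity with bounded differences, and to reduce the whole theorem to a single estimate.

\subsection{Organization of the paper}

Section \ref{sBackground} fixes the notation. Section \ref{sConstrained} states the assumptions and the theorem, Section \ref{sProofs} contains the proof, and Section \ref{sConclusions} concludes.

%
\section{Filtering in state space models} \label{sBackground}

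\subsection{State space models}

Let $\mX\subseteq\mathbb R^{d_x}$ be the state space. All sets and functions are Borel, and $\mP(E)$ is the set of probability measures on $E$. We write
\[
\mu(f)=\int f\,\sd\mu,\qquad
\dtv{\mu-\eta}=\sup_{|f|\le1}|\mu(f)-\eta(f)|,\qquad
\osc(f)=\sup f-\inf f,
\]
and $\|W\|_p=\mbE[|W|^p]^{1/p}$ for a random variable $W$. A Markov kernel $K$ acts on functions by $K(f)(x)=\int f(y)K(x,\sd y)$ and on measures by $K\mu(f)=\mu(K(f))$.

A state space model (SSM) on sets $E_n\subseteq\mX$, $n\ge0$, is a triple $\sS=(\pi_0,K,g)$. It consists of a prior $\pi_0\in\mP(E_0)$, Markov kernels $K_n$ from $E_{n-1}$ to $E_n$, and likelihoods $g_n$, $n\ge1$, which encode a fixed sequence of observations. In \cite{ELM26}, $K_n$ is the transition kernel of an It\^o diffusion between observation times, but its origin plays no role here. Throughout the paper,
\begin{equation}
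0<\zeta\le g_n\le\|g\|_\infty<\infty\quad\text{for all } n\ge1,
\qquad\text{and}\qquad \kappa:=\|g\|_\infty/\zeta\ge1.
\label{eqG}
\end{equation}

\subsection{Bayesian filtering}

Define the Bayes update $\Psi_n$ and the prediction-update operator $\Phi_n$ by
\[
\Psi_n(\mu)(f)=\frac{\mu(g_nf)}{\mu(g_n)},\qquad \Phi_n(\mu)=\Psi_n(K_n\mu).
\]
Let $\Phi_{m:n}=\Phi_n\circ\cdots\circ\Phi_{m+1}$, with $\Phi_{n:n}$ the identity. The optimal filter is $\pi_n=\Phi_{0:n}(\pi_0)$. For fixed $n$ and bounded $f$, backward induction on $m$ gives
\begin{equation}
\Phi_{m:n}(\mu)(f)=\frac{\mu(u_m)}{\mu(h_m)},
\qquad\text{where}\qquad
\begin{aligned}
u_n&=f, & u_{m-1}&=K_m(g_mu_m),\\
h_n&=1, & h_{m-1}&=K_m(g_mh_m).
\end{aligned}
\label{eqRep}
\end{equation}
We call $F(\mu)=\mu(u)/\mu(h)$ a \emph{ratio} if $u$ and $h$ are bounded and $\inf h>0$, as is the case in \eqref{eqRep}.

\subsection{Stability of the optimal filter}

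\begin{definition}
A SSM is \emph{$R$-stable}, where $1\le R<\infty$, if there are $r_i\ge0$ with $\sum_{i\ge0}r_i\le R$ such that
\[
\dtv{\Phi_{m:n}(\mu)-\Phi_{m:n}(\eta)}\le r_{n-m}\dtv{\mu-\eta}
\quad\text{for all } 0\le m\le n \text{ and } \mu,\eta\in\mP(E_m).
\]
\end{definition}

This property does not depend on how the total variation norm is normalised. All Lipschitz constants below refer to $\dtv{\cdot}$.

Any ratio satisfies $F(\mu)-F(\eta)=(\mu-\eta)\big(u-F(\eta)h\big)/\mu(h)$. Since $F(\eta)$ is a weighted average of $u/h$, it follows that
\begin{equation}
|F(\mu)-F(\eta)|\le\frac{\sup h}{\inf h}\,\osc(u/h)\,\dtv{\mu-\eta}.
\label{eqLip}
\end{equation}
In particular, $\Psi_n$ is $2\kappa$-Lipschitz.

\subsection{Particle filters}

The standard PF for $\sS$ starts from independent and identically distributed (i.i.d.) samples $x_0^1,\dots,x_0^N$ with law $\pi_0$. At each time $n\ge1$ it performs two steps.
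\begin{enumerate}
\item Draw $\bar x_n^i\sim K_n(x_{n-1}^i,\cdot)$ independently for $i=1,\dots,N$, and let $\xi_n^N=\frac1N\sum_i\delta_{\bar x_n^i}$.
\item Draw $x_n^1,\dots,x_n^N$ i.i.d.\ from $\Psi_n(\xi_n^N)$.
\end{enumerate}
Its output at time $n\ge0$ is $\pi_n^N=\frac1N\sum_i\delta_{x_n^i}$.

%
\section{Particle filters on constrained state space models} \label{sConstrained}

\subsection{Constrained models}

Let $\sS=(\pi_0,K,g)$ be a SSM with $E_n=\mX$ for all $n$, and let $\mC_n^l\subseteq\mX$, $n\ge0$, $l\ge1$, be compact sets. Besides \eqref{eqG}, we make three assumptions.

\begin{assumption} \label{asStable}
The model $\sS$ is $R$-stable for some $R<\infty$.
\end{assumption}

\begin{assumption} \label{asMass}
There are $\varepsilon^l\in(0,1]$ with $\lim_{l\to\infty}\varepsilon^l=1$ such that $\pi_0(\mC_0^l)\ge\varepsilon^l$ and $K_n(x,\mC_n^l)\ge\varepsilon^l$ for all $n\ge1$ and $x\in\mC_{n-1}^l$.
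\end{assumption}

\begin{assumption} \label{asDens}
For all $n\ge1$, $K_n(x,\sd y)=k_n(x,y)\,\sd y$, where $k_n\le\|k\|_\infty<\infty$ everywhere and $k_n\ge\bar\gamma_l>0$ on $\mC_{n-1}^l\times\mC_n^l$. We set $\gamma_l=\bar\gamma_l^2/\|k\|_\infty^2\in(0,1]$.
\end{assumption}

These are the hypotheses of \cite[Theorem 3]{ELM26}, less a few that we do not need: monotonicity of $r_i$ and $\varepsilon^l$, positivity of $k_n$ everywhere, and $\mC_n^l\to\mX$.

The constrained model $\hat\sS^l=(\hat\pi_0^l,\hat K^l,g)$ is the SSM on the sets $\mC_n^l$ given by
\[
\hat\pi_0^l(A)=\frac{\pi_0(A\cap\mC_0^l)}{\pi_0(\mC_0^l)},
\qquad
\hat K_n^l(x,A)=\frac{K_n(x,A\cap\mC_n^l)}{K_n(x,\mC_n^l)}.
\]
Its optimal filter is denoted $\hat\pi_n^l$.

\subsection{Constrained particle filters}

Let $\hat\pi_n^{l,N}$ be the output of the standard PF for $\hat\sS^l$. For $p\ge1$, put
\[
b_p=2+\sqrt2\,\big(2\,\Gamma(1+p/2)\big)^{1/p}.
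\]

\begin{theorem}[Theorem 3 of \cite{ELM26}, with explicit constants] \label{thMain}
Let \eqref{eqG} and Assumptions \ref{asStable}--\ref{asDens} hold, and let $p\ge1$. Set $c=8\kappa R$, $c_p=9b_p$ and $\bar c=5\kappa Rb_p$. Then, for all $l,N\ge1$,
\begin{align}
\sup_{n\ge0,\,|f|\le1}|\pi_n(f)-\hat\pi_n^l(f)|
&\le c\,\frac{1-\varepsilon^l}{\varepsilon^l}, \label{eqT0}\\
\sup_{n\ge1,\,|f|\le1}\|\pi_n(f)-\hat\pi_n^{l,N}(f)\|_p
&< c\,\frac{1-\varepsilon^l}{\varepsilon^l}+\frac{c_p\|g\|_\infty}{\zeta\gamma_l^3\sqrt N}, \label{eqT1}\\
\lim_{N\to\infty}\ \sup_{n\ge1,\,|f|\le1}\|\pi_n(f)-\hat\pi_n^{l,N}(f)\|_p
&< c\,\frac{1-\varepsilon^l}{\varepsilon^l}, \label{eqT2}\\
\sup_{n\ge0,\,|f|\le1}\ \lim_{l\to\infty}\|\pi_n(f)-\hat\pi_n^{l,N}(f)\|_p
&<\frac{\bar c}{\sqrt N}. \label{eqT3}
\end{align}
In the degenerate case $\varepsilon^l=1$, both sides of \eqref{eqT2} are zero and it is to be read as an equality.
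\end{theorem}

We include \eqref{eqT0} because \cite{ELM26} defines $c$ as the constant in that inequality. As in \cite{ELM26}, the constant $c_p$ depends on $p$ alone.

%
\section{Proofs} \label{sProofs}

We use McDiarmid's inequality \cite[Lemma 1.2]{McDiarmid89}: if $W$ is a function of $N$ independent random variables, and changing any one of them changes $W$ by at most $a>0$, then
\[
\mbP(|W-\mbE W|\ge t)\le2\exp\big(-2t^2/(Na^2)\big)\quad\text{for all } t>0.
\]

\subsection{Ancillary results}

\begin{lemma} \label{lmRatio}
Let $F(\mu)=\mu(u)/\mu(h)$ be an $L$-Lipschitz ratio on $\mP(E)$. Let $\eta^N$ be the empirical measure of i.i.d.\ samples $Z_1,\dots,Z_N$ with law $\eta\in\mP(E)$. Then
\[
\|F(\eta^N)-F(\eta)\|_p\le b_pL/\sqrt N .
\]
\end{lemma}

\begin{proof}
We may assume $L>0$. Changing one sample changes $W:=F(\eta^N)$ by at most $2L/N$. Hence the function $w(z):=\mbE F\big(\frac1N\delta_z+\frac1N\sum_{i\ge2}\delta_{Z_i}\big)$ has $\osc(w)\le2L/N$. Since $W$ is symmetric in the samples,
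\[
\eta(u)=\mbE[\eta^N(u)]=\mbE[\eta^N(h)\,W]=\mbE[h(Z_1)\,W]=\eta(hw).
\]
Thus $F(\eta)=\eta(hw)/\eta(h)$ and $\mbE W=\eta(w)$ are both averages of $w$, and so $|\mbE W-F(\eta)|\le2L/N$.

McDiarmid's inequality gives $\mbP(|W-\mbE W|\ge sL/\sqrt N)\le2e^{-s^2/2}$. Integrating against $ps^{p-1}\sd s$ yields $\|W-\mbE W\|_p\le(b_p-2)L/\sqrt N$. Adding the two bounds proves the claim.
\end{proof}

The next lemma compares the optimal filter of a stable model with a PF run on any nearby model.

\begin{lemma} \label{lmPF}
Let $\sS=(\pi_0,K,g)$ be any $R$-stable SSM on sets $E_n$. Let $\tilde\sS=(\tilde\pi_0,\tilde K,g)$ be a SSM on sets $\tilde E_n\subseteq E_n$ such that
\[
\dtv{\tilde\pi_0-\pi_0}\le\Delta
\quad\text{and}\quad
\|\tilde K_n(x,\cdot)-K_n(x,\cdot)\|_{\rm tv}\le\Delta
\quad\text{for all } n\ge1,\ x\in\tilde E_{n-1}.
\]
Then the output $\tilde\pi_n^N$ of the standard PF for $\tilde\sS$ satisfies
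\[
\sup_{n\ge0,\,|f|\le1}\|\tilde\pi_n^N(f)-\pi_n(f)\|_p\le4\kappa R\Big(\Delta+\frac{b_p}{\sqrt N}\Big).
\]
\end{lemma}

\begin{proof}
Fix $n\ge0$ and $|f|\le1$, and let $\xi_m^N$ refer to the PF for $\tilde\sS$. Kernels after time $n$ do not affect the error at time $n$, so we may take $K_{n+1}$ and $\tilde K_{n+1}$ to be the identity. Then $\xi_{n+1}^N=\tilde\pi_n^N$. Put $\nu_0=\tilde\pi_0$ and $\nu_m=\Psi_m(\xi_m^N)$ for $1\le m\le n$. By construction, conditionally on $\nu_{m-1}$, the measure $\xi_m^N$ is the empirical measure of $N$ i.i.d.\ samples from $\tilde K_m\nu_{m-1}$, for $1\le m\le n+1$.

Define
\[
F_m(\mu)=\Phi_{m:n}(\Psi_m(\mu))(f)\quad(1\le m\le n),\qquad F_{n+1}(\mu)=\mu(f).
\]
These are ratios, because $F_m(\mu)=\mu(g_mu_m)/\mu(g_mh_m)$ for $m\le n$ by \eqref{eqRep}. They are Lipschitz with constants $L_m=2\kappa r_{n-m}$ and $L_{n+1}=1$. Moreover, $F_m(K_m\nu_{m-1})=\Phi_{m-1:n}(\nu_{m-1})(f)$, which equals $F_{m-1}(\xi_{m-1}^N)$ when $m\ge2$. Therefore
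\[
\tilde\pi_n^N(f)-\Phi_{0:n}(\tilde\pi_0)(f)=\sum_{m=1}^{n+1}\big[F_m(\xi_m^N)-F_m(K_m\nu_{m-1})\big].
\]
Replacing $K_m$ by $\tilde K_m$ changes the $m$-th term by at most $L_m\Delta$. After this replacement, Lemma \ref{lmRatio}, applied conditionally on $\nu_{m-1}$, bounds its $L^p$ norm by $L_mb_p/\sqrt N$. Finally, $|\Phi_{0:n}(\tilde\pi_0)(f)-\pi_n(f)|\le R\Delta$ by stability. The claim follows from Minkowski's inequality, since $R+\sum_mL_m\le R+2\kappa R+1\le4\kappa R$.
\end{proof}

\begin{lemma} \label{lmMix}
Under Assumptions \ref{asMass} and \ref{asDens}, the model $\hat\sS^l$ is $2\gamma_l^{-3/2}$-stable.
\end{lemma}

\begin{proof}
Let $\rho=\bar\gamma_l/\|k\|_\infty=\gamma_l^{1/2}$. Fix $n$ and $|f|\le1$, define $u_m$ and $h_m$ by \eqref{eqRep} for the model $\hat\sS^l$, and put $v_m=u_m/h_m$. For $1\le m\le n$, let $\lambda(\sd y)=g_m(y)h_m(y)\,\sd y$, a finite nonzero measure on $\mC_m^l$. For $x\in\mC_{m-1}^l$,
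\[
h_{m-1}(x)=\frac{\int k_m(x,y)\lambda(\sd y)}{\int_{\mC_m^l}k_m(x,y)\,\sd y},
\qquad
v_{m-1}(x)=\frac{\int v_m(y)k_m(x,y)\lambda(\sd y)}{\int k_m(x,y)\lambda(\sd y)}.
\]
As $x$ varies, each integral in the first quotient varies by a factor of at most $1/\rho$. Hence $\sup h_{m-1}/\inf h_{m-1}\le\rho^{-2}$. The second quotient averages $v_m$ under a probability measure that dominates $\rho\lambda/\lambda(1)$ for every $x$. This common part cancels in differences, so $\osc(v_{m-1})\le(1-\rho)\osc(v_m)$.

Since $h_n=1$ and $\osc(v_n)\le2$, inequality \eqref{eqLip} gives stability with the constants $2\rho^{-2}(1-\rho)^i$, $i\ge0$. Their sum is $2\rho^{-3}$.
\end{proof}

\subsection{Proof of Theorem \ref{thMain}}

Let $n\ge0$ and $|f|\le1$. Conditioning a probability measure on a set of mass $\varepsilon$ moves it by $2(1-\varepsilon)$ in total variation. So Lemma \ref{lmPF} applies to the pair $(\sS,\hat\sS^l)$ with $\Delta=2(1-\varepsilon^l)$. By Lemma \ref{lmMix}, it also applies to the pair $(\hat\sS^l,\hat\sS^l)$ with $\Delta=0$. The two conclusions are
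\begin{align}
\|\pi_n(f)-\hat\pi_n^{l,N}(f)\|_p&\le c\,(1-\varepsilon^l)+\frac{4\kappa Rb_p}{\sqrt N}, \label{eqA}\\
\|\hat\pi_n^l(f)-\hat\pi_n^{l,N}(f)\|_p&\le\frac{8\kappa b_p}{\gamma_l^{3/2}\sqrt N}. \label{eqB}
\end{align}
Adding them and letting $N\to\infty$ gives
\begin{equation}
|\pi_n(f)-\hat\pi_n^l(f)|\le c\,(1-\varepsilon^l), \label{eqC}
\end{equation}
which implies \eqref{eqT0}. Adding \eqref{eqB} and \eqref{eqC} gives \eqref{eqT1}, because $\gamma_l\le1$ and $8b_p<c_p$. By \eqref{eqB}, the limit in \eqref{eqT2} exists and equals $\sup_{n\ge1}\dtv{\pi_n-\hat\pi_n^l}$, so \eqref{eqT2} follows from \eqref{eqC}. Letting $l\to\infty$ in \eqref{eqA} gives \eqref{eqT3}, provided that the limit there exists.

To see that it does, fix $n$ and $N$ and couple the PFs for $\sS$ and $\hat\sS^l$. The second copies the first, resampling included, until a draw from the prior or from a kernel falls outside the corresponding set $\mC_m^l$. It then redraws that sample from the conditioned law and continues independently. There are $N(n+1)$ such draws up to time $n$, so $\hat\pi_n^{l,N}=\pi_n^N$ with probability at least $(\varepsilon^l)^{N(n+1)}$, which tends to $1$. As $f$ is bounded, the limit exists and equals $\|\pi_n(f)-\pi_n^N(f)\|_p$. \qed

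\begin{remark}
Taking $\tilde\sS=\sS$ in Lemma \ref{lmPF} recovers \cite[Lemma 2]{ELM26}. The proof given there bounds the one-step error for a general test function by a multiple of the fluctuation of the normalising constant, $|\xi_n^N(g_n)-K_n\pi_{n-1}^N(g_n)|$. That step needs repair: for a constant likelihood the fluctuation vanishes and the sampling error does not. The argument above confirms the statement of that lemma without this step.
\end{remark}

%
\section{Conclusions} \label{sConclusions}

The error bounds of \cite{ELM26} for constrained PFs all follow from one perturbation estimate. Its proof uses only the Lipschitz constants of the filter maps and the fact that these maps are ratios. In particular, it needs no estimate of the multi-step normalising functions $h_m$ of the unconstrained model.

The argument also gives somewhat more than the theorem. Inequality \eqref{eqB} replaces the factor $\gamma_l^{-3}$ by $\gamma_l^{-3/2}$. Inequality \eqref{eqA} does not involve $\gamma_l$ and does not use Assumption \ref{asDens}. It shows that the constrained PF converges to the optimal filter, uniformly over time, when $l$ and $N$ tend to infinity at arbitrary relative rates.

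\end{document}
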